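# The Gamma Test on Chaotic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gamma test estimates the residual variance of a regression problem by extrapolating nearest neighbor statistics to distance zero. Chaotic data are among its main uses, yet its hypotheses have been verified only for independent inputs with a density.

In this paper the inputs are a single orbit on a mixing hyperbolic attractor. We prove that the test is consistent on every such attractor, in any dimension.

We then consider attractors that have one stable direction, or contract all stable directions equally. Under a generic arithmetic condition on the periodic orbits, we obtain the exact asymptotics of the nearest neighbor statistics and prove that the extrapolation removes the leading bias. The modified 1-NN estimator in general retains this bias. The arithmetic condition cannot be dropped, since the extrapolation fails on the classical solenoid.

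Key words: residual variance, Gamma test, nearest neighbor, chaotic time series, SRB measure, renewal theory

## 1 Introduction

The residual variance is the smallest mean squared error that a regression model can reach. The Gamma test [20,10] estimates it by plotting output differences against squared nearest neighbor distances and reading off the intercept of a fitted line. This requires two things. The abscissae must be spread out, or the extrapolation is unstable. The plot must also be asymptotically straight, or the extrapolation does not remove the bias.

For independent inputs with a smooth positive density on a convex body, Evans and Jones [6] proved consistency, using the moment asymptotics of [7]. Penrose [18] justified the straight line for independent inputs with a density. Chaotic attractors are singled out in [6,10] as a case supported by experiments but not by proof. Liitiäinen, Verleysen, Corona and Lendasse [17] allow more general inputs, but their consistency theorem is conditional on the behavior of the abscissae, and they leave straightness as an assumption. Recent minimax theory [1] concerns other estimators and again assumes independent inputs with a density.

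An attractor differs from this setting in three ways. The inputs are deterministically dependent, their distribution is usually singular, and the averages in the plot can be dominated by a vanishing fraction of the sample. We settle both requirements for a large class of attractors.

Our first result, Theorem 7, is that the abscissae are spread out and the test is consistent on **every** mixing hyperbolic attractor.

Our second result concerns attractors with scalar contraction, which include all those with one stable direction. Unless the multipliers of the periodic orbits satisfy an arithmetic coincidence, the mean squared distance to the $k$-th neighbor among $M$ orbit points is asymptotic to

$$c\,\frac{\Gamma(k+\theta)}{\Gamma(k)}\,M^{-\theta},$$

where $\theta$ solves an explicit pressure equation. The plot is then asymptotically straight (Theorems 6 and 8). Under the arithmetic coincidence, straightness can fail (Theorem 10). The modified 1-NN estimator, which [17] prefers on theoretical grounds, keeps a bias of order $M^{-\theta}$ (Theorem 9).

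A scaling law of this form was proposed on physical grounds in [2,21]. Rigorous results for independent samples from fractal measures include [5] and [14], and our use of renewal theory follows the idea of the latter. Poisson limits for visits to small sets are known at typical points [9,4]. We use the customary blocking method, but must apply it at the atypical points that dominate the averages.

Section 2 states the problem. Section 3 proves a law of large numbers along an orbit, and Section 4 evaluates its limit. The estimators are analyzed in Section 5, and Section 6 gives the counterexample.

## 2 Residual Variance Estimation with Chaotic Inputs

### 2.1 Statement of the Problem

We observe $X_i\in\mathbb R^d$ and $Y_i=m(X_i)+\varepsilon_i$ for $1\le i\le M$. Given the inputs, the $\varepsilon_i$ are independent and centered, with variances $\sigma^2(X_i)$ and bounded fourth moments. The residual variance is $V=E[\sigma^2(X_1)]$. We call the noise *homoscedastic* if $\sigma^2\equiv V$ and the fourth moments are at most $CV^2$. In that case $V$ may depend on $M$.

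Let $N[i,k]$ be the index of the $k$-th nearest neighbor of $X_i$, at distance $d_{i,k}$. Fix $l\ge2$, and for $k\le l$ put

$$\delta_k=\frac1M\sum_i d_{i,k}^2,\qquad \gamma_k=\frac1{2M}\sum_i(Y_i-Y_{N[i,k]})^2 .$$

The 1-NN estimator is $\gamma_1$. The Gamma test is the least squares intercept

$$\hat V_\Gamma=\sum_{k=1}^l w_k\gamma_k,\qquad w_k=\frac1l-\frac{\bar\delta(\delta_k-\bar\delta)}{\sum_j(\delta_j-\bar\delta)^2},\tag{1}$$

where $\bar\delta$ is the mean of the $\delta_k$. Thus $\sum w_k=1$ and $\sum w_k\delta_k=0$. The straightness assumption in [17] is that

$$A(M,k)=\frac1{M\delta_k}\sum_i\langle\nabla m(X_i),X_{N[i,k]}-X_i\rangle^2$$

has a limit that does not depend on $k$.

### 2.2 Hyperbolic Attractors

Let $T$ be a smooth diffeomorphism of a submanifold of $\mathbb R^d$ onto an open subset of itself. The submanifold may, for instance, be the image of a delay embedding. Let $\Lambda$ be a compact, topologically mixing, uniformly hyperbolic attractor. Its unstable and stable spaces $E^u_x,E^s_x$ have dimensions $p,q\ge1$. Let $J(x)$ be the Jacobian of $DT$ on $E^u_x$, and let $\mu$ be the physical (SRB) measure. The inputs are

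$$X_i=T^iX_0,\qquad X_0\sim\mu .$$

We use the following standard facts [3,11,19]. Throughout, $\kappa<1$, and $c,C$ denote positive constants that may change from line to line.

**(F1)** The unstable discs $W_s(y)$ of small radius $s$ lie in $\Lambda$. They and the local stable manifolds are uniformly $C^2$, and are contracted by a factor $C\kappa^j$ under $T^{-j}$ and $T^j$ respectively. The spaces $E^u,E^s$ are Hölder continuous. For nearby $x,y\in\Lambda$, the unstable disc of $y$ meets the stable manifold of $x$ within distance $C|x-y|$ of both points. Each global unstable leaf is dense in $\Lambda$.

**(F2)** The measure $\mu$ is invariant and has support $\Lambda$. Its conditional measure on an unstable disc through $z$ has density proportional to
$$h(z,y)=\prod_{j\ge1}J(T^{-j}z)/J(T^{-j}y).$$
The product converges uniformly, and its partial products are bounded above and away from zero.

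**(F3)** The system is a boundedly finite-to-one Hölder factor of a mixing subshift of finite type. The measure $\mu$ is the image of the Gibbs measure of $-\log J$. This potential has pressure zero, and its Gibbs measure is $\psi$-mixing at an exponential rate.

Write $\langle f\rangle_{y,s}$ for the volume average of $f\ge0$ over $W_s(y)$. By (F2) and Fubini's theorem,

$$\int f\,d\mu\asymp\int\langle f\rangle_{y,s}\,\mu(dy)\tag{2}$$

uniformly in small $s$. We also need the following consequence of (F3).

**(C)** There is an integer $L\asymp\log M$ with this property. Orbit segments in $\{1,\dots,M\}$ separated by gaps of length at least $L$ can be coupled with independent stationary segments so that, outside an event of probability $M^{-20}$, all corresponding points are within $M^{-20}$.

Indeed, $X_i$ is determined to this accuracy by the symbols within $L/3$ of $i$. The resulting symbol blocks are within total variation $CMe^{-cL}$ of independent blocks.

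## 3 On Nearest Neighbors Along an Orbit

### 3.1 The Mass of Small Balls

The measure $\mu$ is *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in\Lambda$ and $r>0$. We do not assume this. Part (d) of the next lemma is a substitute, in which the center is allowed to move along its orbit. For a relatively open set $G\subset\Lambda$, put $G[s]=\bigcup_{y\in G}W_s(y)$. Balls are intersected with $\Lambda$ where appropriate.

**Lemma 1** *There are $s_1,c_0\in(0,1)$ and an integer $n_0$ such that the following hold for $x\in\Lambda$.*

*(a) If $B$ is a ball of radius $r$, $s\le s_1$ and $j\ge0$, then*
$$\mu(G\cap T^{-j}B)\le Cr(1+\kappa^j/s)\,\mu(G[s]),\qquad \mu(G[2s])\le C\mu(G[s]).$$

*(b) $\mu(B(x,tr))\ge ct\,\mu(B(x,r))$ if $t\ge1$ and $tr\le s_1$.*

*(c) $\mu(B(x,r+\eta)\setminus B(x,r))\le C\sqrt\eta$ if $r+\eta\le s_1$.*

*(d) $\mu(B(T^{n_0}x,r/4))\ge c_0\,\mu(B(x,r))$ if $r\le s_1$.*

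**Proof** (a) Put $s'=c\min(1,s\kappa^{-j})$. Cover $T^jW_s(y)$, with bounded overlap, by unstable discs of radius $s'$ contained in $T^jW_{2s}(y)$. The ball $B$ occupies a fraction at most $Cr/s'$ of each disc, and the Jacobian of $T^{-j}$ varies on each by a bounded factor. Hence $\langle1_{T^{-j}B}\rangle_{y,s}\le Cr/s'$. Apply (2) to the indicator of $G\cap T^{-j}B$, whose average vanishes for $y\notin G[s]$. The second inequality follows from (2) because $\langle 1_{G[s]}\rangle_{y,3s}\ge c$ on $G[2s]$.

(b) For $t\ge2$, use (a) with $j=0$, $G=B=B(x,r)$ and $s=(t-1)r$. The case $t<2$ is trivial.

(c) On a small unstable disc near $x$, the function $|\cdot-x|^2$ is uniformly strictly convex in graph coordinates. Each coordinate line therefore meets the shell in length at most $C\sqrt\eta$. Apply (2) with a fixed $s$.

(d) Let $G$ be the union of the discs $W_{\epsilon r}(z)$ over the points $z\in\Lambda$ of the local stable manifold of $x$ that lie within $Cr$ of $x$. By (F1), $\langle1_G\rangle_{y,2Cr}\ge c\epsilon^p$ for $y\in B(x,r)$. So (2) gives $\mu(G)\ge c\epsilon^p\mu(B(x,r))$. Choose $n_0$ so that $|T^{n_0}z-T^{n_0}x|<r/8$ for these $z$, and then $\epsilon$ so that $\epsilon\sup_\Lambda\|DT^{n_0}\|<1/8$. Now $T^{n_0}G\subset B(T^{n_0}x,r/4)$, and $\mu$ is invariant. □

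Define

$$R_K(x)=\inf\{r:\mu(B(x,r))\ge K/M\},\qquad \rho=R_1,\qquad \Psi_M=\int\rho^2d\mu .$$

Each $R_K$ is 1-Lipschitz. Iterating (d) gives $\mu(B(x,r))\ge r^C$ for small $r$, while (b) gives $\mu(B(x,r))\le Cr$. Thus, for large $M$ and $1\le K\le2\log^2M$,

$$c/M\le\rho\le M^{-c},\qquad R_K\le CK\rho,\qquad R_{c_0}\circ T^{n_0}\le\rho/4.\tag{3}$$

By (c), the ball $B(x,R_K(x))$ has mass exactly $K/M$.

The points that contribute to $\delta_k$ are described by the probability measure $\tilde\mu=\rho^2\mu/\Psi_M$. The next lemma shows that it cannot concentrate on a few neighborhoods.

**Lemma 2** *For each fixed $t$ and all large $M$,*
$$\max\rho^2\le M^{1-c}\,\Psi_M,\qquad \sup_y\tilde\mu\{x:|x-y|\le t\rho(x)\}\le M^{-c}.$$

**Proof** Let $\rho$ attain its maximum $r$ at $x$, and put $B_0=B(x,r/4)$. Lemma 1(d), applied at $T^{-n_0}x$, gives $\mu(B_0)\ge c_0/M$. Let $a\in(0,1)$ be a Hölder exponent of $E^u$, and put $s=\epsilon r^{1-a}$ with $\epsilon$ small and fixed. Lemma 1(a) with $j=0$ gives $\mu(B_0[s])\ge cr^{-a}/M$.

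Write the unstable leaves near $x$ as graphs over $E^u_x$. The difference $g$ of two graphs satisfies $|Dg|\le C|g|^a$. As long as $|g|\le r$, it therefore changes by at most $C\epsilon r$ over a distance $s$. Hence, for $y\in B_0[s]$ and small $c_1$, every local leaf meeting $B(y,c_1r)$ also meets $B(x,r/2)$. Comparing volumes on each leaf and using (F2),
$$\mu(B(y,c_1r))\le Cc_1^p\mu(B(x,r))<1/M .$$
So $\rho\ge c_1r$ on $B_0[s]$, and $\Psi_M\ge cr^{2-a}/M$. With (3), this proves the first claim.

The set $\{x:|x-y|\le t\rho(x),\ s<\rho(x)\le2s\}$ is covered by $C_t$ balls of radius $s$ centered in it. Each has mass at most $1/M$, and only $O(\log M)$ dyadic values of $s$ occur. The second claim now follows from the first. □

### 3.2 A Law of Large Numbers

Call $F(x;v_1,\dots,v_l)$ *admissible* if it is continuous on $\Lambda\times(\mathbb R^d)^l$ and $F(x;tv)=t^2F(x;v)$ for all real $t$. Put

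$$S_M(F)=\frac1M\sum_iF(X_i;X_{N[i,1]}-X_i,\dots,X_{N[i,l]}-X_i).$$

For comparison, take a Poisson process with intensity $M\mu$. Let $v_1,v_2,\dots$ be the vectors from $x$ to its points in order of length, and put

$$I_M(F)=\int E[F(x;v_1,\dots,v_l)]\,\mu(dx).$$

We set $F=0$ on the exponentially unlikely event that there are fewer than $l$ points.

**Theorem 3** *We have $I_M(|v_k|^2)\asymp\Psi_M$. If $F=|v_k|^2$, or if $F$ is admissible and $\mu$ is doubling, then*
$$E|S_M(F)-I_M(F)|=o(\Psi_M).$$

**Proof** Put $b=L^2$ and fix $0<\eta\le1/8$. Since $\Psi_M\ge cM^{-2}$, the exceptional events in (C) are negligible throughout.

*Step 1: large distances.* Let $1\le K\le\log^2M$, $r=R_K(x)$ and $G=B(x,r)[\eta r]$. Then $\mu(G)\ge K/M$ and $G\subset B(x,(1+\eta)r)$. Lemma 1(a) gives
$$\mu(G\cap T^{-j}G)\le C(r+\kappa^j/\eta)\mu(G).$$
Since $br\to0$, the number $Z$ of visits to $G$ by a segment of length $b$ satisfies $E[Z]=b\mu(G)$ and $E[Z^2]\le Cb\mu(G)/\eta$. By Cauchy–Schwarz, $P(Z>0)\ge c\eta bK/M$.

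Apply (C) to the index $i$ and $\lfloor M/(4b)\rfloor$ such segments. Given the center $x$, the probability that fewer than $l$ of the independent segments visit $G$ is at most $Ce^{-c\eta K}$. Sum over the successive radii $R_K,R_{K+1},\dots$ using (3), and use boundedness of $\Lambda$ beyond the index $\log^2M$. For each fixed integer $K$ this gives, uniformly in $i$,

$$E\big[d_{i,l}^2;\ d_{i,l}>(1+2\eta)R_K(X_i)\big]\le\Big(C\sum_{j\ge K}j^2e^{-c\eta j}+o(1)\Big)\Psi_M.\tag{4}$$

In particular $E[d_{i,l}^2]\le C\Psi_M$. The same bounds hold directly for the Poisson process. There also $P(|v_1|\ge\rho(x))=e^{-1}$, which proves the first assertion.

*Step 2: truncation.* Write $R=R_K$. If $F=|v_k|^2$, put $f=\min\{|v_k|,(1-2\eta)R(x)\}^2$. Outside the event in (4) we have $|F-f|\le8\eta F$.

In the doubling case put $f=F\,1\{|v_l|<(1-2\eta)R(x)\}$. Here $R_K/\rho\to\infty$ uniformly as $K\to\infty$, so (4) again controls the difference.

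In both cases, choosing $\eta$ small and then $K$ large makes the mean truncation error an arbitrarily small multiple of $\Psi_M$. It therefore suffices to treat $f$ with $\eta$ and $K$ fixed, and constants may now depend on them. Note that $|f|\le C\rho(x)^2$.

*Step 3: short returns.* Let $x,x'$ be independent with law $\tilde\mu$. Put $U_x=B(x,(1-\eta)R(x))$ and $U=U_x\cup U_{x'}$. We claim the following.

1. With probability tending to one, $U_x$ and $U_{x'}$ are disjoint.
2. With probability tending to one, no $T^jx$ or $T^jx'$ with $1\le|j|\le b$ lies in $U$.
3. $M\sum_{j=1}^b\mu(U\cap T^{-j}U)\to0$ in probability.

Claim 1 follows from Lemma 2, applied to the center with the larger radius. That lemma also shows that any given point lies in $U_{x'}$ with probability at most $M^{-c}$. So the terms in claims 2 and 3 that involve both centers have total expectation $O(bM^{-c})$.

Consider the terms involving $x$ alone, and fix $j_0$. For $1\le j\le j_0$, the map $T^j$ has finitely many fixed points in $\Lambda$, and $DT^j-I$ is invertible at each. If $U_x$ meets $T^{-j}U_x$, then $x$ is therefore within $C_{j_0}\rho(x)$ of one of them. By Lemma 2 this has probability $o(1)$.

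For $j>j_0$, Lemma 1(a) with $s=\eta R(x)$ gives
$$M\mu(U_x\cap T^{-j}U_x)\le C(\kappa^j+M^{-c}).$$
Summing over $j\le b$ and letting $j_0\to\infty$ proves claim 3.

For claim 2, let $G_j=\{y:|T^jy-y|\le R(y)/\eta\}$. Cover $\{s<R\le2s\}$ by balls $G$ of radius $s/4$ centered in it, such that the doubled balls $2G$ have bounded overlap. On $2G$ we have $s/2\le R\le3s$. Lemma 1(a) gives $\mu(G\cap G_j)\le C(s+\kappa^j)\mu(2G)$. Summing over the balls and over dyadic $s$,

$$\int_{G_j}R^2d\mu\le C(\kappa^j+M^{-c})\Psi_M.\tag{5}$$

If $T^jx\in U_x$, then $x\in G_j$. If $y=T^{-j}x\in U_x$, then $R(y)\ge\eta R(x)$ by the Lipschitz property, so $y\in G_j$ and $\rho(x)\le R(y)/\eta$. By (5) and invariance of $\mu$, both events have $\tilde\mu$-probability at most $C(\kappa^j+M^{-c})$. Summing as before proves claim 2.

*Step 4: two moments.* Let $f_i$ be the $i$-th summand of $S_M(f)$, and suppose $|i-i'|>4b$. Take the two segments of indices within $b$ of $i$ and of $i'$. Fill the remaining time with blocks of length $b$, leaving gaps of length $L$. This omits $O(M/L)$ indices.

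Apply (C), call the two coupled centers $x,x'$, and weight the probability by $\rho(x)^2\rho(x')^2/\Psi_M^2$. The centers then have law $\tilde\mu\otimes\tilde\mu$, and the blocks remain independent and stationary. By (C) for three indices, each omitted index affects $f_i$ or $f_{i'}$ with weighted probability $O(1/M)$. So the omitted indices can be ignored. By claim 2, so can the other points of the two central segments.

Fix $x,x'$, and let $Z$ count the visits of one block to $U$. The law of the visited point on the event $Z=1$ is dominated by $b\mu|_U$, with missing mass at most $E[Z(Z-1)]$. The visits of the block are therefore within total variation
$$Cb\sum_{j=1}^b\mu(U\cap T^{-j}U)+C(b\mu(U))^2$$
of a Poisson process with intensity $b\mu|_U$. Adding over the blocks and using claim 3, we couple all visits with a Poisson process of intensity $M\mu|_U$, with weighted failure probability $o(1)$. By claim 1, its parts in $U_x$ and $U_{x'}$ are independent.

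By Lemma 1(c), with probability $1-o(1)$ the distances from each center to its Poisson points differ from each other, and from the truncation radius, by more than $M^{-10}$. The displacements in (C) then change $f/\rho^2$ by $o(1)$. Since $f/\rho^2$ is bounded,
$$E[f_if_{i'}]=I_M(f)^2+o(\Psi_M^2)$$
uniformly. The same argument with one center gives $E[f_i]=I_M(f)+o(\Psi_M)$.

The pairs with $|i-i'|\le4b$ contribute at most $C(b/M)\Psi_M\max\rho^2$ to $E[S_M(f)^2]$. This is $o(\Psi_M^2)$ by Lemma 2. Hence $S_M(f)-I_M(f)=o(\Psi_M)$ in $L^2$. □

## 4 The Scaling Law

We say that $\Lambda$ has *scalar contraction* if there are linear isomorphisms $e_x:\mathbb R^q\to E^s_x$, defined up to sign and Hölder continuous in $x$, such that

$$DT\circ e_x=\pm\lambda(x)e_{Tx},\qquad\lambda(x)>0 .$$

This is automatic when $q=1$, and so holds for all hyperbolic attractors on surfaces and all codimension one attractors. It also holds for the usual solenoids. The signs play no role because admissible functions are even.

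Put $\tau=\log J-p\log\lambda$. We write $\tau_n$ for the sum, and $\lambda_n,J_n$ for the products, over $n$ steps of an orbit. Rescaling $e_x$ changes $\tau$ by an arbitrary Hölder coboundary. Since $\tau_n>0$ for large $n$, we may thus assume $\tau>0$.

The attractor is *nonlattice* if the sums of $\tau$ over periodic orbits generate a dense subgroup of $\mathbb R$. Two orbits whose sums have irrational ratio suffice. For $q=1$ this holds for a residual set of maps, because the multipliers of one orbit can be perturbed without changing those of another.

With $\mathcal P$ denoting topological pressure, define $\theta$ by

$$\mathcal P(-\log J+2\log\lambda+\theta\tau)=0.\tag{6}$$

The left side is negative at $\theta=0$ and increases strictly to infinity, so there is a unique solution $\theta>0$. The number $D=2/\theta$ takes the place of the dimension.

### 4.1 Tangent Measures

Near a point, $\mu$ is approximately the product of Lebesgue measure in the unstable directions and a transverse measure. The standard nonstationary linearization makes the scaling of the latter exact.

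**Lemma 4** *Assume scalar contraction. There are Radon measures $\nu_x$ on $\mathbb R^q$, vaguely continuous in $x$ up to sign and with $0$ in their support, such that*

$$\nu_{Tx}(\pm\lambda(x)G)=\nu_x(G)/J(x).\tag{7}$$

*Let $\mu_{x,y}$ be the image of $\nu_y\times\mathrm{Leb}_{E^u_x}$ under $(z,\xi)\mapsto e_xz+\xi$. Near $x$, the measure $\mu$ is the image of $(1+o(1))\mu_{x,x}(dv)$ under a map $v\mapsto x+v+o(|v|)$, uniformly in $x$ as $v\to0$. Moreover, $\mu$ is doubling.*

**Proof** In a product neighborhood of $x$, write
$$\mu=\int h(z,\cdot)\,\mathrm{Leb}_{W(z)}\ \nu^s(dz),$$
where $z$ runs over the local stable manifold of $x$ and $W(z)$ is its local unstable leaf. The normalization $h(z,z)=1$ determines $\nu^s$. Invariance of $\mu$ gives $\nu^s(TG)=\int_GJ^{-1}d\nu^s$. Sliding $z$ along its unstable leaf to a point $z'$ on a nearby stable manifold multiplies $\nu^s$ by $h(z,z')$. So $\nu^s$ depends continuously on the stable manifold.

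Let $e_{T^nx}z_n$ be the orthogonal projection of $T^nz-T^nx$ on $E^s_{T^nx}$. Taylor's formula and (F1) give
$$z_{n+1}=\pm\lambda(T^nx)z_n+O(|z_n|^2),\qquad |z_n|\le C\kappa^n|z_0|.$$
The relative errors are summable. Hence $\Phi_x(z)=\lim\pm z_n/\lambda_n(x)$ exists uniformly, equals $z_0+O(|z_0|^2)$, and satisfies $\Phi_{Tx}\circ T=\pm\lambda(x)\Phi_x$. The same estimate for differences shows that $\Phi_x$ is bi-Lipschitz near $x$.

Let $\nu_x$ be the image under $\Phi_x$ of
$$\prod_{j\ge0}\frac{J(T^jx)}{J(T^jz)}\ \nu^s(dz).$$
Then (7) holds near the origin, and iterating it extends $\nu_x$ to $\mathbb R^q$. Continuity follows from that of the ingredients, and the statement on the support from (F2). The local description of $\mu$ follows by writing each $W(z)$ as a graph over $E^u_x$, whose slope tends to zero near $x$.

By compactness, $\nu_x(B(0,r))\asymp1$ for $r$ in any compact subinterval of $(0,\infty)$. By (7), $\nu_x(B(0,2r))\le C\nu_x(B(0,r))$ at every scale. This passes to $\mu_{x,x}$ and then to $\mu$. □

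### 4.2 A Renewal Theorem

We use the renewal theorem for subshifts [8,13,12] in the following form. Let $\psi$ and $\tau^+>0$ be Hölder functions on a mixing one-sided subshift of finite type, with shift $S$. Suppose that $\mathcal P(\psi)=0$, and that $\tau^+$ is not cohomologous to a function with values in a discrete subgroup of $\mathbb R$. Then, for continuous compactly supported $f$,

$$\sum_{n\ge0}\ \sum_{S^n\zeta=\xi}e^{\psi_n(\zeta)}f(\zeta,t-\tau_n^+(\zeta))\longrightarrow h_\psi(\xi)\iint f\,d\nu_\psi\,ds\tag{8}$$

as $t\to\infty$, and the sums are bounded uniformly in $\xi,t$. Here $h_\psi>0$ and $\nu_\psi$ are a suitably normalized eigenfunction and a fully supported eigenmeasure of the transfer operator.

**Lemma 5** *Assume that $\Lambda$ is nonlattice, and put $g=2\log\lambda+\theta\tau$. There are finite measures $\omega,\omega'$ with support $\Lambda$ such that, for every continuous compactly supported $\Xi$ on $\Lambda^2\times\mathbb R$,*

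$$\sum_{n\ge0}\int e^{g_n(y)}\,\Xi(T^ny,y,t-\tau_n(y))\,\mu(dy)\longrightarrow\iiint\Xi(x,y,s)\,\omega(dx)\,\omega'(dy)\,ds .$$

**Proof** Lift to the subshift. The nonlattice property persists because the coding is boundedly finite-to-one. Up to Hölder coboundaries, $g$ and $\tau$ equal functions $g^+$ and $\tau^+>0$ of the nonnegative coordinates [3]. The coboundaries multiply $\Xi$ by positive functions of each endpoint and translate its last argument. This preserves the form of the assertion.

If $\Xi$ depends only on the nonnegative coordinates of its endpoints, let $\phi$ be the normalized one-sided potential of the Gibbs measure $\mu^+$. The identity
$$\int u\,d\mu^+=\int\sum_{S^n\zeta=\xi}e^{\phi_n(\zeta)}u(\zeta)\,\mu^+(d\xi)$$
turns our sum into an integral of (8) with $\psi=\phi+g^+$. This potential has zero pressure by (6), so dominated convergence applies. In particular, the sums are bounded by $C\|\Xi\|_\infty$ for all $\Xi$ with a given compact support.

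It therefore suffices to treat $\Xi=f_1(x)f_2(y)f_3(s)$, where $f_1,f_2$ depend on the coordinates in $[-k,k]$. Replace the integration variable $y$ by $S^ky$, and use
$$g_n^+\circ S^k=g_n^++g_k^+\circ S^n-g_k^+$$
and the same identity for $\tau^+$. We are back in the preceding case, with limit
$$\int (f_1\circ S^k)e^{g_k^+}h_\psi\,d\mu^+\ \int(f_2\circ S^k)e^{-g_k^+}d\nu_\psi\ \int f_3\,ds .$$
This has product form and is positive on nonempty cylinders. □

### 4.3 The Limit

**Theorem 6** *Assume that $\Lambda$ has scalar contraction and is nonlattice. For every admissible $F$ there is a constant $c(F)$ such that*
$$M^\theta S_M(F)\to c(F)\quad\text{in }L^1 .$$
*Moreover $c(|v_1|^2)>0$ and $\Psi_M\asymp M^{-\theta}$. For admissible functions $F_k=Q(x,v_k)$ with a common $Q$,*

$$c(F_k)=\frac{\Gamma(k+\theta)}{\Gamma(k)\Gamma(1+\theta)}\,c(F_1).\tag{9}$$

**Proof** Let $H(x,y,M)=E[F(x;v_1,\dots,v_l)]$, where the $v_k$ are the points, ordered by length, of a Poisson process with intensity $M\mu_{x,y}$. The Lebesgue factor in $\mu_{x,y}$ makes the lengths almost surely distinct and gives them locally uniform exponential tails. So $H$ is continuous.

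We first show that

$$I_M(F)=\int H(x,x,M)\,\mu(dx)+o(\Psi_M).\tag{10}$$

For fixed $t$, the ball of radius $t\rho(x)$ has mass at most $C_t/M$. By Lemma 4, the two Poisson processes can be coupled there with failure probability $o(1)$ and displacements $o(\rho(x))$. Integration along lines in $E^u_x$ shows that a shell of width $\eta\rho(x)$ in this ball has $\mu_{x,x}$-mass at most $C_t\sqrt\eta/M$. So the order of the points is preserved with probability $1-o(1)$. In both processes $|v_l|/\rho(x)$ has uniformly integrable square, and letting $t\to\infty$ proves (10).

By (7) and the scaling of Lebesgue measure,

$$H(x,T^ny,M)=\lambda_n(y)^2H(x,y,Me^{-\tau_n(y)}).\tag{11}$$

Let $\chi$ be continuous and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put
$$\beta(y,s)=\chi(s)-\chi(s-\tau(T^{-1}y))\ge0 .$$
For $t=\log M\ge1$, telescoping gives $\sum_{n\ge0}\beta(T^{-n}x,t-\tau_n(T^{-n}x))=1$. Insert this sum into $M^\theta\int H(x,x,M)\,d\mu$, substitute $x=T^ny$ in the $n$-th term, and use (11). The result is the sum in Lemma 5 with $\Xi(x,y,s)=e^{\theta s}\beta(y,s)H(x,y,e^s)$. It converges to

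$$c(F)=\iiint e^{\theta s}\beta(y,s)H(x,y,e^s)\,\omega(dx)\,\omega'(dy)\,ds.\tag{12}$$

This is positive for $F=|v_1|^2$. Theorem 3 and (10) now give $\Psi_M\asymp M^{-\theta}$ and the convergence in $L^1$.

Finally, let $H_k$ correspond to $F_k$, and put $u(r)=\mu_{x,x}(B(0,r))$ and $\pi_k(z)=z^ke^{-z}/k!$. The law of $v_k$ is

$$M\pi_{k-1}(Mu(|v|))\,\mu_{x,x}(dv).\tag{13}$$

Differentiation gives $\partial_MH_k=k(H_k-H_{k+1})/M$. Integrate over $x$ and over $[M,2M]$, multiply by $M^\theta$, and take the limit. This yields $c(F_{k+1})=(1+\theta/k)c(F_k)$, which is (9). □

## 5 Estimators of Residual Variance

The inputs are almost surely distinct. Each is therefore among the first $l$ neighbors of at most $C(d,l)$ others [17]. Given the inputs, the summands of $\gamma_k$ thus have a dependency graph of bounded degree.

Suppose that the noise is homoscedastic and $m$ is continuously differentiable. The part of $\gamma_k$ that is quadratic in the noise has conditional mean $V$ and variance $O(V^2/M)$. The linear part has conditional mean zero and variance $O(V\delta_l/M)$. Also $\max_id_{i,l}\to0$, because the orbit equidistributes. Since $\delta_l=O_P(\Psi_M)$, we obtain

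$$\gamma_k=V+\tfrac12A(M,k)\delta_k+O_P(VM^{-1/2})+o_P(\Psi_M).\tag{14}$$

### 5.1 Consistency of the Gamma Test

The next theorem needs neither scalar contraction nor the nonlattice condition.

**Theorem 7** *On every mixing hyperbolic attractor, with probability tending to one,*
$$c\Psi_M\le\delta_1,\qquad\delta_2-\delta_1\ge c\Psi_M,\qquad\delta_l\le C\Psi_M .$$
*If $m$ and $\sigma^2$ are continuous, then $\hat V_\Gamma\to V$ in probability. If the noise is homoscedastic and $m$ is continuously differentiable, then*
$$\hat V_\Gamma-V=O_P(VM^{-1/2}+\Psi_M).$$

**Proof** For the Poisson process, $|v_2|^2-|v_1|^2$ is the integral of $2r$ over the radii at which $B(x,r)$ contains exactly one point. For $R_{c_0}(x)\le r\le\rho(x)$, that event has probability at least $c_0/e$. By (3) and invariance of $\mu$,
$$I_M(|v_2|^2)-I_M(|v_1|^2)\ge\frac{c_0}{e}\int(\rho^2-R_{c_0}^2)\,d\mu-o(\Psi_M)\ge\Big(\frac{15c_0}{16e}-o(1)\Big)\Psi_M .$$
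The three inequalities follow from Theorem 3. When they hold, the weights in (1) are bounded.

The conditional mean of $\gamma_k$ is
$$\frac1{2M}\sum_i\Big[\sigma^2(X_i)+\sigma^2(X_{N[i,k]})+(m(X_i)-m(X_{N[i,k]}))^2\Big].$$
It tends to $V$ by uniform continuity and the ergodic theorem, and the conditional variance is $O(1/M)$. Since the weights sum to one, consistency follows. The rate follows from (14). □

### 5.2 The Bias of the Gamma Test and the 1-NN Estimator

We now prove the straightness assumption. In the rest of this section the noise is homoscedastic and $m$ is continuously differentiable.

**Theorem 8** *Assume that $\Lambda$ has scalar contraction and is nonlattice, and that $m$ is not constant on $\Lambda$. There is a constant $A>0$ such that $A(M,k)\to A$ in probability for every $k$. With $c_1=c(|v_1|^2)$,*

$$\begin{aligned}\gamma_1-V&=\tfrac12Ac_1M^{-\theta}+O_P(VM^{-1/2})+o_P(M^{-\theta}),\\ \hat V_\Gamma-V&=O_P(VM^{-1/2})+o_P(M^{-\theta}).\end{aligned}$$

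*If $V=o(M^{1/2-\theta})$, the slope of the fitted line converges in probability to $A/2$.*

**Proof** Apply (9) to $Q=\langle\nabla m(x),v\rangle^2$ and to $Q=|v|^2$. The factor depending on $k$ cancels in the ratio $A(M,k)$.

Since unstable leaves are dense, $\nabla m$ has a nonzero component in $E^u_x$ at some $x$. There $H>0$, so (12) gives $A>0$.

By (14), $\gamma_k=V+A\delta_k/2+O_P(VM^{-1/2})+o_P(M^{-\theta})$. The remaining claims follow by substituting this into the least squares formulas and using the inequalities in Theorem 7. □

For fixed $V$, the gain is visible in the leading error when $D\ge4$. In lower dimension it matters when the noise is weak. For example, if $V\asymp M^{-\theta}$, then $\hat V_\Gamma/V\to1$ in probability, whereas $\gamma_1/V$ stays away from one.

### 5.3 The Slope and the Modified 1-NN Estimator

The modified 1-NN estimator is

$$\hat V_{\rm mod}=\frac1M\sum_i(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).$$

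For smooth densities its leading bias cancels by local symmetry [17,16]. The gaps of an attractor destroy that symmetry.

Let $\nabla^um$ be the orthogonal projection of $\nabla m$ on $E^u$. Let $\nabla^\perp m$ be its projection on the orthogonal complement of $E^u$ in the tangent space. Define a probability measure $\omega_*$ by $\int\varphi\,d\omega_*=c(\varphi|v_1|^2)/c_1$. It is the limit of the sample weighted by $d_{i,1}^2$.

**Theorem 9** *Let $q=1$ in Theorem 8. Then*
$$A=\frac1D\int\Big(|\nabla^um|^2+(D-p)|\nabla^\perp m|^2\Big)\,d\omega_* .$$
*If also $\Lambda$ has empty interior in the manifold and $\nabla^\perp m$ does not vanish identically on $\Lambda$, there is $c_2>0$ such that*
$$\hat V_{\rm mod}-V=c_2M^{-\theta}+O_P(VM^{-1/2})+o_P(M^{-\theta}).$$

**Proof** Let $e\in E^u_x$ be a unit vector. The measure $\mu_{x,x}$ is invariant under translation along $e$. Integration by parts in (13) along this direction gives

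$$E\langle v_1,e\rangle^2=\int_0^\infty r\,Mu(r)e^{-Mu(r)}\,dr=\tfrac12E\big[|v_2|^2-|v_1|^2\big].$$

By (9), applied with any continuous weight in $x$, each unstable direction therefore receives the fraction $\theta/2=1/D$ of the squared distance. The remaining direction receives $1-p/D$. Mixed moments vanish by reflection in $e^\perp$. This proves the formula for $A$.

The computation leading to (14) gives the expansion of $\hat V_{\rm mod}$ with $c_2=c(F)$, where $F=\langle\nabla m,v_1\rangle\langle\nabla m,v_2\rangle$. Given $|v_3|=r$, the unordered pair $\{v_1,v_2\}$ consists of two independent points from the normalized intensity on $B(0,r)$. Hence
$$H(x,y,M)=E\langle\nabla m(x),\bar v(|v_3|)\rangle^2\ge0,$$
where $\bar v(r)$ is the barycenter of $\mu_{x,y}$ on that ball.

The attractor contains no stable arc, since the unstable discs through such an arc would fill an open set. So some $y\in\Lambda$ is the endpoint of a gap in its stable curve, and near zero $\nu_y$ is supported on one side. It has no atom at zero, because (7) gives $\nu_y\{0\}\le C/J_n(T^{-n}y)\to0$. For small $r$, the vector $\bar v(r)$ is therefore nonzero and normal to $E^u_x$. Thus $H(x,y,M)>0$ wherever $\nabla^\perp m(x)\ne0$. Continuity and the full support of the measures in (12) give $c_2>0$. □

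## 6 A Counterexample: The Solenoid

On $\{(u,z)\in\mathbb C^2:|u|=1,\ |z|<2\}$, consider the Smale–Williams map

$$T(u,z)=(u^2,u+\lambda z),\qquad0<\lambda<1/4 .$$

It has scalar contraction, and $\tau$ is cohomologous to the constant $\log(2/\lambda)$. So the nonlattice condition fails. Equation (6) gives $\theta=2\log(1/\lambda)/\log(2/\lambda)$.

**Theorem 10** *Fix $l\ge2$, let $m(u,z)=|z|^2$, and let the outputs be noiseless. For all sufficiently small $\lambda$ there is a sequence of sample sizes along which, with probability tending to one,*
$$A(M,1)\ge2A(M,2),\qquad\hat V_\Gamma\ge\gamma_1/2\ge cM^{-\theta}.$$

**Proof** The measure $\mu$ is the law of $(u_0,\sum_{j\ge1}\lambda^{j-1}u_{-j})$. Here $u_0$ is uniform on the circle, and each $u_{-j-1}$ is a uniformly chosen square root of $u_{-j}$.

Take $M=\lfloor\epsilon(2/\lambda)^n\rfloor$ and measure displacements from $x$ in units of $\lambda^n$. With $\epsilon$ fixed, let first $n\to\infty$ and then $\lambda\to0$.

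Leaves that differ from that of $x$ in one of the first $n$ square roots leave every bounded set. The others form two groups of equal mass, according to the next square root. Uniformly in $x$, the rescaled Poisson process is therefore approximated by one on the two lines
$$\{ta:t\in\mathbb R\},\qquad\{a'+ta:t\in\mathbb R\},$$
where $a=(iu_0,iu_{-1}/2)$ and $a'=(0,-2u_{-n-1})$. The intensity on each line is $\epsilon\,dt/(4\pi)$. The mass of these two groups also makes the squared neighbor distances uniformly integrable, so the approximation holds for second moments.

The gradient of $m$ tends to $(0,2u_{-1})$. Its inner product with $a$ is zero, and that with $a'$ is $-4\cos\phi$, where $\phi=\arg(u_{-1}/u_{-n-1})$ is uniform.

Now let $\epsilon\to0$ in the two-line model. On the scale $1/\epsilon$ the lines merge, and the $k$-th neighbor lies on the second line with limiting probability $1/2$. Averaging over $\phi$,
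$$E\langle\nabla m,v_k\rangle^2\to4,\qquad\epsilon^2E|v_k|^2\to c\,k(k+1).$$

The measure $\mu$ is doubling by Lemma 4, so Theorem 3 transfers these expectations to the orbit. Choose $\epsilon$ small and then $\lambda$ small. With probability tending to one as $n\to\infty$, all $\gamma_k/\lambda^{2n}$ are as close to 2 as we wish, and all $\delta_k/\delta_1$ are as close to $k(k+1)/2$ as we wish.

The weights (1) are then bounded by a constant depending only on $l$, and they sum to one. Hence $\hat V_\Gamma/\gamma_1$ is close to 1, and $A(M,1)/A(M,2)$ is close to 3. Finally, $\lambda^{2n}\asymp M^{-\theta}$. □

The failure is unstable. Replacing $\lambda$ by a suitable smooth function $\lambda(u)$, arbitrarily close to the constant, makes the attractor nonlattice. Theorem 8 then applies.

## 7 Conclusion

The Gamma test is consistent along orbits of all mixing hyperbolic attractors. On nonlattice attractors with scalar contraction, its extrapolation also removes the leading bias. The reason is that changing the neighbor rank multiplies every quadratic statistic by the same factor. Local symmetry of the input distribution is not needed. The modified 1-NN estimator does depend on such symmetry, and the solenoid shows that the Gamma test depends on a scaling law without oscillations.

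We have not proved straightness for attractors with several unequal contraction rates, nor a rate for the remainder $o_P(M^{-\theta})$. Nonuniformly hyperbolic systems such as the Hénon map, and measurement noise on the inputs, are also outside our results.
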